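# Lifting of Affine Minorants and the Exact Moreau–Rockafellar Theorem for $\varepsilon$-Strictly Efficient Subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine when the affine minorants of a scalarized convex map come from affine minorants of the map itself. Firstly, for a nontrivial pointed Archimedean cone and a positive linear functional $\lambda$, such a lifting is shown to exist for all cone-convex maps on all convex sets if and only if $\lambda$ has the monotone convergence property of Beppo Levi. No compactness or lattice structure is assumed. Secondly, let a closed cone in a Hausdorff locally convex space have a base $B$. We prove that the exact Moreau–Rockafellar formula for the $\varepsilon$-strictly efficient subdifferential holds, for all sums of a convex set-valued map and a convex single-valued map satisfying the usual continuity condition, if and only if the bases defined by the functionals in $B^{st}$ are $\sigma$-convex. In a Banach space this means that they are bounded. Finally, under the same assumptions and a Slater condition, a necessary and sufficient multiplier rule is derived for $\varepsilon$-strictly efficient solutions.

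**Key words** set-valued map; $\varepsilon$-strict efficiency; regular subdifferentiability; Hahn–Banach theorem; Moreau–Rockafellar theorem; Lagrange multiplier

**2020 MR Subject Classification** 46A22; 46A40; 49J52; 90C29

## 1 Introduction

Subdifferentials defined through efficiency go back to Tanino and Sawaragi [1]. Lin [2] proved a Moreau–Rockafellar type theorem for weak subdifferentials of set-valued maps, and Taa [3] treated the approximate case. Li and Xu [4] introduced $\varepsilon$-strictly efficient points. Yu [5] defined the corresponding subdifferential $\partial^B_{\varepsilon-F}$ and studied its scalarization, its sum rule and a multiplier rule. The sum rules of [2,3,5] are inclusions. They cannot be reversed, because the subgradients of the two summands may belong to different scalarizing functionals.

El Maghri and Laghdir [6] obtained equalities by using the strong subdifferential $\partial^s$ for one summand. El Maghri [7] and Gutiérrez, Huerga, Jiménez and Novo [8] developed approximate versions. For a set-valued map $F$ and a single-valued map $H$, the formula of this type for strict efficiency is

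$$\partial^B_{\varepsilon-F}(F+H)(\bar x,\bar y+H(\bar x))=\bigcup_{\eta\in C}\Big[\partial^B_{(\varepsilon-\eta)-F}F(\bar x,\bar y)+\partial^s_\eta H(\bar x)\Big]. \tag{1}$$

These results assume that $H$ is *regularly subdifferentiable*: each (approximate) subgradient of a scalarization $\lambda\circ H$ must have the form $\lambda\circ T$, where $T$ is a strong (approximate) subgradient of $H$.

The question of when regularity holds was already studied by Valadier [9] and Zowe [10]. The general sufficient conditions known to us rest on weak compactness in the range space or on an order complete lattice structure; see also [11]. Fel'dman [12], Borwein [13] and Németh [14] obtained subgradients under monotone completeness assumptions, but the existence of some subgradient $T$ does not allow one to prescribe $\lambda\circ T$. Compactness and lattice structure are both absent for basic cones in the theory of proper efficiency, such as solid Bishop–Phelps cones in nonreflexive Banach spaces.

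Our aim is to find the exact condition. The main result, Theorem 3.1, is an algebraic theorem of Hahn–Banach type for Archimedean ordered spaces. It states that all affine minorants of $\lambda\circ H$ lift to affine minorants of $H$, for every convex $H$ on every convex set, precisely when $\lambda$ has the Beppo Levi property. By comparison, the Hahn–Banach *extension* theorem requires the least upper bound property [15].

The proof splits a scalar minorant along a martingale indexed by a possibly uncountable family of signs, until the lifting becomes unique in the limit. Uniqueness then forces the lifting to take values in the space itself rather than in its bidual. This is modelled on the maximal measures of Choquet theory [16], but the set of minorants is not compact, and we give a direct construction.

Section 2 collects definitions and standard lemmas. Section 3 proves the lifting theorem. Section 4 characterizes the closed cones and bases for which (1) holds under the usual continuity condition alone. Section 5 gives the multiplier rule.

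## 2 Preliminaries

All linear spaces are real. Let $Y$ be a linear space ordered by a pointed convex cone $C\ne\{0\}$, so that $y\le y'$ means $y'-y\in C$. The cone is *Archimedean* if $ny\le w$ for all $n\in\mathbb N$ implies $y\le0$. Closed cones in topological linear spaces are Archimedean.

Let $D$ be a nonempty convex subset of a linear space $X$. A map $H:D\to Y$ is *$C$-convex* if the differences

$$tH(x)+(1-t)H(x')-H(tx+(1-t)x'),\qquad x,x'\in D,\ 0<t<1, \tag{2}$$

belong to $C$. It is *affine* if they vanish. We write $\lambda H$ for $\lambda\circ H$. The space $\mathcal A(D)$ of real affine functions on $D$ carries the topology of pointwise convergence. It is closed in $\mathbb R^D$, so its closed, pointwise bounded subsets are compact.

**Definition 2.1** A positive linear functional $\lambda$ on $Y$ has the *lifting property* if the following holds for all $X$ and $D$. Whenever $H:D\to Y$ is $C$-convex, $a\in\mathcal A(D)$ and $a\le\lambda H$, there is an affine map $A:D\to Y$ with

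$$A\le H,\qquad \lambda A=a.$$

Such a map $A$ is called a *lifting* of $a$.

**Definition 2.2** A positive linear functional $\lambda$ has the *Beppo Levi property* if, for every sequence $(u_k)\subset C$ with $\sum_k\lambda(u_k)<\infty$, there is $y\in Y$ such that

$$u_1+\dots+u_n\le y\quad(n\in\mathbb N),\qquad \lambda(y)=\sum_k\lambda(u_k). \tag{3}$$

The next three lemmas are standard in substance; for the first, compare [17].

**Lemma 2.1** Let $C$ be Archimedean and let $\lambda$ have the Beppo Levi property. Then $V=C-C$ is a Banach space under

$$\|y\|=\inf\{\lambda(v):-v\le y\le v\}.$$

Moreover, $|\lambda|\le\|\cdot\|$ on $V$, and $C=\{y\in V:\|y\|\le\lambda(y)\}$.

**Proof** Clearly $\|\cdot\|$ is a seminorm that dominates $|\lambda|$ and agrees with $\lambda$ on $C$.

Suppose $y_n\in C$ and $\|y-y_n\|\to0$. After passing to a subsequence, choose $v_n\ge\pm(y-y_n)$ with $\lambda(v_n)\le2^{-n}$. By (3), there is $w$ with $nv_n\le w$ for all $n$. Then $n(-y)\le nv_n\le w$, so $y\in C$. Thus $C$ is closed. Taking $y_n=0$ and using pointedness, we see that $\|\cdot\|$ is a norm.

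If $\sum\|y_k\|<\infty$, choose $v_k\ge\pm y_k$ with $\sum\lambda(v_k)<\infty$, and write $y_k=(v_k+y_k)-v_k$. The two series of positive elements converge, because (3) gives

$$\Big\|y-\sum_{k\le n}u_k\Big\|=\sum_{k>n}\lambda(u_k).$$

Hence $V$ is complete.

Finally, if $\|y\|\le\lambda(y)$, choose $v_n\ge\pm y$ with $\lambda(v_n)\to\lambda(y)$. Then $v_n\in C$ and $\|v_n-y\|=\lambda(v_n-y)\to0$, so $y\in C$. □

**Lemma 2.2** Let $f_1:D\to\mathbb R$ be concave, let $f_2:D\to\mathbb R$ be convex, and suppose $f_1\le f_2$. Then $f_1\le h\le f_2$ for some $h\in\mathcal A(D)$.

**Proof** On a polytope $P\subset D$, the assertion follows from Fenchel's duality theorem [18, Theorem 31.1], since the two restricted functions have the same domain. Consequently the sets

$$\Big\{h\in\prod_{x\in D}[f_1(x),f_2(x)]: h|_P\text{ is affine}\Big\}$$

are nonempty and compact. They have the finite intersection property, and any common point is the required function. □

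**Lemma 2.3** [19, Theorem V.5.6] Let $V$ be a Banach space. Every affine weak\* continuous function on the closed unit ball of $V^*$ that vanishes at $0$ is the evaluation at a point of $V$.

In the rest of this section and in Sections 4 and 5, $X$ is a topological linear space and $Y$ is a Hausdorff locally convex space. We denote the continuous linear operators by $L(X,Y)$. The cone $C$ has a *base* $B$, that is, $B$ is convex, $0\notin\operatorname{cl}B$ and $C=\operatorname{cone}B$. Put

$$B^{st}=\{\lambda\in Y^*:\inf\lambda(B)>0\},\qquad B_\lambda=\{y\in C:\lambda(y)=1\}.$$

For $F:X\to2^Y$, let $\operatorname{dom}F=\{x:F(x)\neq\emptyset\}$. The map $F$ is *$C$-convex* if

$$tF(x)+(1-t)F(x')\subset F(tx+(1-t)x')+C,\qquad x,x'\in X,\ 0<t<1.$$

**Definition 2.3** [4] Let $y\in M\subset Y$ and $\varepsilon\in Y$. We write $y\in\varepsilon\text{-}F\min(M,B)$ if some neighborhood $U$ of $0$ satisfies

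$$\operatorname{cl}\operatorname{cone}(M+\varepsilon-y)\cap(U-B)=\emptyset.$$

In [4,5] one takes $\varepsilon\in C$. We allow all $\varepsilon\in Y$, because the error $\varepsilon-\eta$ in (1) need not be positive.

**Lemma 2.4** (compare [5, Theorem 3.2]) Let $M+C$ be convex and $y\in M$. Then $y\in\varepsilon\text{-}F\min(M,B)$ if and only if some $\lambda\in B^{st}$ is nonnegative on $M+\varepsilon-y$.

**Proof** Necessity. Take $U$ open and convex. The set $N=\bigcup_{t>0}t(B-U)$ is open and convex, and $N+C\subset N$. Therefore $M+C+\varepsilon-y$ does not meet $-N$. Separation gives $\lambda\in Y^*\setminus\{0\}$ that is nonnegative on $N$ and on $M+\varepsilon-y$. In particular, $\inf\lambda(B)\ge\sup\lambda(U)>0$.

Sufficiency. Take $U=\{u:|\lambda(u)|<\inf\lambda(B)\}$. Then $\lambda<0$ on $U-B$, while $\lambda\ge 0$ on $\operatorname{cl}\operatorname{cone}(M+\varepsilon-y)$. □

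**Definition 2.4** A set $S\subset Y$ is *$\sigma$-convex* if $\sum t_kb_k$ converges to a point of $S$ whenever $b_k\in S$, $t_k\ge0$ and $\sum t_k=1$.

**Lemma 2.5** Let $C$ be closed and $\lambda\in B^{st}$. Then $B_\lambda$ is $\sigma$-convex if and only if it is bounded and $\lambda$ has the Beppo Levi property. If $Y$ is sequentially complete, boundedness alone is sufficient.

**Proof** By normalization, $\sigma$-convexity means that $\sum u_k$ converges whenever $u_k\in C$ and $\sum\lambda(u_k)<\infty$. The sum then satisfies (3). Also $2^{-k}b_k\to0$ for every sequence $(b_k)\subset B_\lambda$, so $B_\lambda$ is bounded.

Conversely, if $B_\lambda$ is bounded, every continuous seminorm $p$ admits a constant $m_p$ such that

$$p(u)\le m_p\lambda(u),\qquad u\in C. \tag{4}$$

Thus the partial sums of $\sum u_k$ form a Cauchy sequence, and they converge to any $y$ satisfying (3). □

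## 3 Affine minorants of convex maps

In this section $X$ and $Y$ carry no topology. We first prove a splitting lemma for scalar minorants and then deduce the lifting theorem.

Let $g:D\to\mathbb R$ and $\mathcal M=\{\ell\in\mathcal A(D):\ell\le g\}$. For $\ell\in\mathcal M$ and $x\in D$, define

$$w_x(\ell)=\max\{h(x):h\in\mathcal A(D),\ |h|\le g-\ell\}\ge0.$$

The maximum exists by compactness. It measures how far $\ell$ can be split at $x$ into two minorants $\ell\pm h$.

Put $I=D\times\mathbb N$ and $\Omega=\{-1,1\}^I$, with coordinate functions $r_i$. Every function on $\Omega$ used below depends on finitely many coordinates. For a finite set $J\subset I$, let $\mathbb E_J$ denote averaging over the coordinates outside $J$, and put $\mathbb E=\mathbb E_\emptyset$. All these averages are finite sums.

A *martingale starting at $a\in\mathcal M$* is a family of maps $\ell_J:\Omega\to\mathcal M$, indexed by the finite sets $J\subset I$, such that $\ell_J$ depends only on the coordinates in $J$ and

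$$\ell_\emptyset=a,\qquad \mathbb E_J\ell_K=\ell_J\quad(J\subset K).$$

**Lemma 3.1** Let $a$ be a maximal element of $\mathcal M$ for the pointwise order. Then there is a martingale starting at $a$ such that

$$\inf_J\ \mathbb E\,w_x(\ell_J)=0\qquad\text{for every }x\in D. \tag{5}$$

**Proof** We choose an extremal martingale and show that failure of (5) contradicts the maximality of $a$.

*Step 1. Choice of the martingale.* Let $\mathcal K$ be the set of martingales starting at $a$, with the topology of pointwise convergence in $(J,\omega,x)$. It contains the constant martingale. The function $g(x)-\ell_J(\cdot)(x)$ is nonnegative with mean $g(x)-a(x)$, so

$$0\le g(x)-\ell_J(\omega)(x)\le2^{|J|}(g(x)-a(x)).$$

The conditions defining $\mathcal K$ are closed. Hence $\mathcal K$ is compact.

For $i=(x,n)\in I$, define the continuous function

$$\delta_i(\ell)=\mathbb E\big[r_i\,\ell_{\{i\}}(x)\big],\qquad\ell\in\mathcal K.$$

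Well-order $I$. Recursively, let $\mathcal K_i$ be the set of maximizers of $\delta_i$ on $\mathcal K\cap\bigcap_{j<i}\mathcal K_j$. These sets are nonempty, compact and nested. Fix $\ell\in\bigcap_i\mathcal K_i$. By construction,

$$m\in\mathcal K,\quad \delta_j(m)=\delta_j(\ell)\ \text{ for all }j<i\quad\Longrightarrow\quad\delta_i(m)\le\delta_i(\ell). \tag{6}$$

Now fix $x\in D$, and let $c$ be the infimum in (5).

*Step 2. We have $\delta_i(\ell)\ge c$ for every $i=(x,n)$.* Let $J$ be a finite subset of $\{j:j<i\}$. Choose $h_J:\Omega\to\mathcal A(D)$, depending only on the coordinates in $J$, such that

$$|h_J|\le g-\ell_J,\qquad h_J(x)=w_x(\ell_J).$$

The map $\ell_J+r_ih_J$ has values in the convex set $\mathcal M$. Its mean is $a$, because $i\notin J$. Therefore

$$m^J_K=\mathbb E_K(\ell_J+r_ih_J)$$

defines an element $m^J\in\mathcal K$. It satisfies

$$\delta_j(m^J)=\delta_j(\ell)\quad(j\in J),\qquad \delta_i(m^J)=\mathbb E\,w_x(\ell_J)\ge c.$$

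Direct the sets $J$ by inclusion, and let $m$ be a cluster point of the net $(m^J)$. Then $\delta_j(m)=\delta_j(\ell)$ for all $j<i$, and $\delta_i(m)\ge c$. The assertion follows from (6).

*Step 3. We have $c=0$.* For $N\ge1$, put

$$K_N=\{(x,1),\dots,(x,N)\},\qquad \rho_N=\frac1N\sum_{i\in K_N}r_i,\qquad \theta_N=\max(-\rho_N,0).$$

Then $0\le\theta_N\le1$ and $\mathbb E\theta_N\le(\mathbb E\rho_N^2)^{1/2}=N^{-1/2}$. Define a function on $D$ by

$$\psi_N=\mathbb E\big[\theta_N\,(g-\ell_{K_N})\big].$$

We have $0\le\psi_N\le g-a$. Since $\theta_N\ge-\rho_N$ and $\mathbb E\rho_N=0$, Step 2 gives

$$\psi_N(x)\ge\mathbb E\big[\rho_N\ell_{K_N}(x)\big]=\frac1N\sum_{i\in K_N}\delta_i(\ell)\ge c.$$

Let $\psi$ be a cluster point of $(\psi_N)$ in $\mathbb R^D$. Each function $\psi_N-(\mathbb E\theta_N)g$ is affine, and $(\mathbb E\theta_N)g\to0$ pointwise. Hence $\psi$ is affine, $0\le\psi\le g-a$ and $\psi(x)\ge c$. Thus $a\le a+\psi\in\mathcal M$. Maximality gives $\psi=0$, and so $c=0$. □

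**Theorem 3.1** Let $C\neq\{0\}$ be a pointed Archimedean convex cone in a linear space $Y$, and let $\lambda$ be a positive linear functional. Then $\lambda$ has the lifting property if and only if it has the Beppo Levi property.

**Proof** Necessity. Let $c_{00}$ be the space of finitely supported real sequences. Let $s_n$ have its first $n$ coordinates equal to $1$ and the others equal to $0$, with $s_0=0$.

We first show that $\lambda$ is strictly positive on $C\setminus\{0\}$. Let $u\in C$ and $\lambda(u)=0$. On the positive cone of $c_{00}$, the map $x\mapsto-|\operatorname{supp}x|\,u$ is $C$-convex, and its scalarization is $0$. If $A$ lifts $a=0$, then

$$A(0)+\frac1m\big(A(s_n)-A(0)\big)=A(s_n/m)\le-nu,\qquad m,n\ge1.$$

The Archimedean property first gives $nu\le-A(0)$ for all $n$, and then $u=0$.

Now let $u_k\in C$ and $\sum\lambda(u_k)<\infty$. In $\mathbb R\times c_0$ consider

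$$\begin{gathered}D=\big((0,\infty)\times c_0\big)\cup\big(\{0\}\times c_{00}\big),\\ H(t,x)=\sum_k(x_k-t)^+u_k,\qquad a(t,x)=\sum_k(x_k-t)\lambda(u_k).\end{gathered} \tag{7}$$

The set $D$ is convex, and the sum defining $H$ has finitely many nonzero terms at each point of $D$. The map $H$ is $C$-convex and $a\le\lambda H$.

Let $A$ lift $a$. At $(0,s_n)$ we have $a=\lambda H$, so strict positivity gives

$$A(0,s_n)=u_1+\dots+u_n,\qquad n\ge0. \tag{8}$$

Put $y=-A(1,0)$. Then $\lambda(y)=\sum\lambda(u_k)$. Since $A$ is affine and $A(0,0)=0$,

$$u_1+\dots+u_n-y=A(1,s_n)\le H(1,s_n)=0.$$

This is (3).

Sufficiency. Let $H:D\to Y$ be $C$-convex and let $a\le\lambda H$ be affine. Let $V$ be the Banach space of Lemma 2.1. Denote by $U^*$ the closed unit ball of $V^*$ with its weak\* topology.

*Step 1. Two reductions.* Choose a linear projection $\Pi$ of $Y$ onto $V$. The differences (2) lie in $V$, so $H-\Pi H$ is affine. Subtracting this map from $H$ and its scalarization from $a$, we may assume $H(D)\subset V$.

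Put $g=\lambda H$. The supremum of a nonempty chain in $\mathcal M$ is a pointwise limit of its members and belongs to $\mathcal M$. By Zorn's lemma, $\mathcal M$ has a maximal element $a'\ge a$. By Lemma 2.1 there is $e\in C$ with $\lambda(e)=1$. If $A'$ lifts $a'$, then $A'-(a'-a)e$ lifts $a$. We may therefore assume that $a$ is maximal. Fix a martingale $(\ell_J)$ as in Lemma 3.1.

*Step 2. A decreasing family of compact relations.* For finite $J\subset I$, consider the pairs $(\mu,h)$ in which $\mu\in U^*$, the map $h:\Omega\to\mathcal A(D)$ depends only on the coordinates in $J$, and

$$|\mu H-h(\omega)|\le g-\ell_J(\omega)\quad\text{on }D,\qquad\omega\in\Omega. \tag{9}$$

These pairs form a closed convex set, symmetric about the origin. It is compact, because (9) bounds each $h(\omega)(x)$ uniformly in $\mu$. Hence its image

$$Z_J=\{(\mu,\mathbb Eh):(\mu,h)\text{ satisfies }(9)\}\subset U^*\times\mathcal A(D)$$

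is compact, convex and symmetric. If $J\subset K$, replacing $h$ by $\mathbb E_Jh$ shows that $Z_K\subset Z_J$.

Each $Z_J$ projects onto $U^*$. Indeed, for $\mu\in U^*$ we have $|\mu|\le\lambda$ on $C$, so both functions $g\pm\mu H$ are convex. For each choice of the signs in $J$, apply Lemma 2.2 to

$$\mu H-g+\ell_J(\omega)\ \le\ \mu H+g-\ell_J(\omega).$$

This produces $h$ satisfying (9). By compactness, $Z=\bigcap_JZ_J$ also projects onto $U^*$.

*Step 3. The set $Z$ is a graph.* Suppose $(\mu,k),(\mu,k')\in Z$. For any $J$, write $k=\mathbb Eh$ and $k'=\mathbb Eh'$ with $h,h'$ as in (9). Then $|h-h'|/2\le g-\ell_J$, and consequently

$$|k(x)-k'(x)|\le2\,\mathbb E\,w_x(\ell_J),\qquad x\in D.$$

By (5), $k=k'$. Thus $Z$ is the graph of a map $\mu\mapsto k_\mu$ on $U^*$. Since $Z$ is compact, convex and symmetric, this map is continuous and affine, and $k_0=0$.

*Step 4. The lifting.* By Lemma 2.3, for each $x\in D$ there is $A(x)\in V$ with

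$$k_\mu(x)=\mu(A(x)),\qquad\mu\in U^*.$$

Every $k_\mu$ is affine, so $A$ is affine. The inclusion $Z\subset Z_\emptyset$ gives

$$\|H(x)-A(x)\|\le g(x)-a(x). \tag{10}$$

For every $J$, the pair $(\lambda|_V,\ell_J)$ satisfies (9), and $\mathbb E\ell_J=a$. Hence $(\lambda|_V,a)\in Z$, that is, $\lambda A=a$. Now (10) reads

$$\|H(x)-A(x)\|\le\lambda\big(H(x)-A(x)\big).$$

Lemma 2.1 yields $A(x)\le H(x)$, as required. □

The theorem applies to the delta-convex maps of Veselý and Zajíček [20]. Olbryś [21] proved a support theorem for maps of this kind. In the following version the minorant of the control function is prescribed, and the convex domain and the Banach range are arbitrary.

**Corollary 3.1** Let $W$ be a Banach space, $G:D\to W$ and $g:D\to\mathbb R$. Suppose that the norm of each difference (2) for $G$ is at most the corresponding difference for $g$. Then for every affine $a\le g$ there is an affine map $S:D\to W$ such that

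$$\|G(x)-S(x)\|\le g(x)-a(x),\qquad x\in D.$$

**Proof** Order $W\times\mathbb R$ by the closed cone $\{(w,r):\|w\|\le r\}$. Since $W$ is complete, $\lambda(w,r)=r$ has the Beppo Levi property. Apply Theorem 3.1 to the convex map $(G,g)$. □

## 4 $\varepsilon$-Subdifferentials of set-valued maps

We return to the topological setting. We first obtain regular subdifferentiability from Theorem 3.1 and then characterize the validity of (1). A map $H:D\to Y$ is regarded as a set-valued map with empty values outside $D$.

**Definition 4.1** [5] Let $F:X\to2^Y$, $\bar y\in F(\bar x)$ and $\varepsilon\in Y$. The *$\varepsilon$-strictly efficient subdifferential* $\partial^B_{\varepsilon-F}F(\bar x,\bar y)$ consists of all $T\in L(X,Y)$ for which

$$\bar y-T\bar x\in\varepsilon\text{-}F\min\Big(\bigcup_{x\in X}(F(x)-Tx),B\Big).$$

The letter $F$ in the subscript is part of the notation of [5] and does not refer to the map. If $F$ is $C$-convex, Lemma 2.4 shows that $T$ belongs to this set exactly when some $\lambda\in B^{st}$ satisfies

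$$\lambda\big(y-\bar y-T(x-\bar x)+\varepsilon\big)\ge0,\qquad x\in X,\ y\in F(x). \tag{11}$$

**Definition 4.2** [11] For $H:D\to Y$, $\bar x\in D$ and $\eta\in C$, the *strong $\eta$-subdifferential* is

$$\partial^s_\eta H(\bar x)=\{T\in L(X,Y):T(x-\bar x)\le H(x)-H(\bar x)+\eta\ \text{ for all }x\in D\}.$$

For real functions we omit the superscript.

**Theorem 4.1** Let $C$ be closed, let $\lambda\in B^{st}$, and suppose that $B_\lambda$ is $\sigma$-convex. Let $H:D\to Y$ be $C$-convex and continuous at some $x_0\in\operatorname{int}D$. Then, for every $\bar x\in D$ and $\gamma\ge0$,

$$\partial_\gamma(\lambda H)(\bar x)=\{\lambda T:\ T\in\partial^s_\eta H(\bar x),\ \eta\in C,\ \lambda(\eta)=\gamma\}.$$

**Proof** The inclusion $\supset$ is immediate. Let $x^*\in\partial_\gamma(\lambda H)(\bar x)$. Then

$$a(x)=\lambda H(\bar x)-\gamma+x^*(x-\bar x)$$

is an affine minorant of $\lambda H$. By Lemma 2.5 and Theorem 3.1, it has a lifting $A$. The affine hull of $D$ is $X$, so $A(x)=A(\bar x)+T(x-\bar x)$ for a linear map $T:X\to Y$ with $\lambda T=x^*$. Put $\eta=H(\bar x)-A(\bar x)$. Then $\eta\in C$, $\lambda(\eta)=\gamma$, and $A\le H$ is the inequality of Definition 4.2.

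It remains to prove that $T$ is continuous. For a continuous seminorm $p$, (4) gives

$$p(A(x))\le p(H(x))+m_p\big(\lambda H(x)-a(x)\big).$$

The right side is bounded near $x_0$. Hence $p\circ T$ is bounded near $0$, and $T\in L(X,Y)$. □

**Theorem 4.2** Let $C$ be a closed convex cone with base $B$ in a Hausdorff locally convex space $Y$. The following statements are equivalent.

(I) $B_\lambda$ is $\sigma$-convex for every $\lambda\in B^{st}$.

(II) Let $X$ be any topological linear space, let $F:X\to2^Y$ and $H:D\to Y$ be $C$-convex, and let $H$ be continuous at some point of $\operatorname{dom}F\cap\operatorname{int}D$. Then (1) holds for all $\bar x\in D$, $\bar y\in F(\bar x)$ and $\varepsilon\in Y$.

(III) Statement (II) holds for $X=\mathbb R\times c_0$ and $\varepsilon=0$.

If $Y$ is sequentially complete, these statements hold if and only if every $B_\lambda$, $\lambda\in B^{st}$, is bounded.

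**Proof** (I)$\Rightarrow$(II). Let $T_1\in\partial^B_{(\varepsilon-\eta)-F}F(\bar x,\bar y)$, with $\lambda$ as in (11), and let $T_2\in\partial^s_\eta H(\bar x)$. Apply $\lambda$ to the inequality defining $T_2$ and add the result to the inequality for $T_1$. This gives (11) for $F+H$ and $T_1+T_2$, and proves $\supset$ in (1).

Conversely, let $T$ belong to the left side of (1). There is $\lambda\in B^{st}$ such that the function

$$q(x,y)=\lambda\big(\bar y+H(\bar x)+T(x-\bar x)-\varepsilon-y\big)$$

satisfies $q(x,y)\le\lambda H(x)$ for $x\in D$ and $y\in F(x)$. Consider the convex sets

$$P_1=\{(x,r):x\in D,\ r\ge\lambda H(x)\},\qquad P_2=\{(x,r):r\le q(x,y)\text{ for some }y\in F(x)\}.$$

The interior of $P_1$ is nonempty and does not meet $P_2$. Hence a closed hyperplane separates the two sets. It is not vertical, because $\operatorname{dom}F$ meets $\operatorname{int}D$. Thus there is a continuous affine function $a$ on $X$ with

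$$a\le\lambda H\ \text{ on }D,\qquad q(x,y)\le a(x)\quad(x\in X,\ y\in F(x)). \tag{12}$$

Apply Theorem 4.1 to the linear part of $a$, with $\gamma=\lambda H(\bar x)-a(\bar x)$. We obtain $\eta\in C$ and $T_2\in\partial^s_\eta H(\bar x)$ such that

$$a(x)=\lambda\big(H(\bar x)-\eta+T_2(x-\bar x)\big).$$

The second inequality in (12) becomes

$$\lambda\big(y-\bar y-(T-T_2)(x-\bar x)+\varepsilon-\eta\big)\ge0,\qquad x\in X,\ y\in F(x).$$

Therefore $T-T_2\in\partial^B_{(\varepsilon-\eta)-F}F(\bar x,\bar y)$, which proves (1).

(II)$\Rightarrow$(III) is trivial.

(III)$\Rightarrow$(I). Fix $\lambda\in B^{st}$, $e\in B_\lambda$ and a sequence $(u_k)\subset C$ with $\sum\lambda(u_k)<\infty$. Take $D$, $H$ and $a$ from (7). The map $H$ vanishes near $(1,0)$, and $a$ is a continuous linear functional on $X$. Let $F$ be the constant map with value $\{y:\lambda(y)\ge0\}$.

By (11), $T=a(\cdot)e$ belongs to $\partial^B_{0-F}(F+H)(0,0)$. Hence $T=T_1+T_2$, where

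$$T_1\in\partial^B_{(-\eta)-F}F(0,0),\qquad T_2\in\partial^s_\eta H(0),\qquad\eta\in C.$$

Some $\lambda'\in B^{st}$ satisfies $\lambda'(y-T_1z-\eta)\ge0$ for all $z\in X$ and all $y$ with $\lambda(y)\ge0$. Being bounded below on this half-space, $\lambda'$ is a positive multiple of $\lambda$. It follows that $\lambda T_1=0$ and $\lambda(\eta)\le0$, so $\eta=0$.

Thus $T_2$ is a continuous linear lifting of $a$. The necessity part of Theorem 3.1, applied with $A=T_2$, gives an element $y$ satisfying (3). By (8), $u_n=T_2(0,s_n-s_{n-1})$, so $(u_n)$ is bounded.

We have shown that $\lambda$ has the Beppo Levi property and that every such sequence $(u_k)$ is bounded. If $B_\lambda$ were unbounded, there would be a continuous seminorm $p$ and points $b_k\in B_\lambda$ with $p(b_k)\ge4^k$. The sequence $u_k=2^{-k}b_k$ would then be unbounded, a contradiction. Lemma 2.5 now gives (I), and also the last assertion of the theorem. □

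**Remark 4.1** Suppose $B=B_{\lambda_0}$ for some $\lambda_0\in Y^*$. Every $\lambda\in B^{st}$ dominates a positive multiple of $\lambda_0$ on $C$, so (I) says that $B$ is $\sigma$-convex. For such a base of a closed cone in a Banach space, *statement (II) holds if and only if $B$ is bounded*.

**Remark 4.2** The strong subdifferential in (1) cannot be replaced by the strictly efficient one. Let $X=\mathbb R$, $C=\mathbb R^2_+$, $\varepsilon=0$, and let both maps be zero. Then $(2,-1)$ and $(-1,2)$ are strictly efficient subgradients, but their sum is not.

**Example 4.1** Let $Y$ be a nonreflexive Banach space, such as $c_0$ or $C[0,1]$. Let $\|\lambda_0\|>1$, $C=\{y:\|y\|\le\lambda_0(y)\}$ and $B=B_{\lambda_0}$. Theorem 4.2 applies, since $B$ is bounded. Here $C$ has interior points, so some order interval contains a ball. Neither this interval nor $B$ is weakly compact.

**Example 4.2** Order completeness and reflexivity cannot replace (I), even when $X=\mathbb R$. Let $Y=L^2(0,1)$ with its usual cone, $\lambda(y)=\int_0^1y$ and $B=B_\lambda$. Put $F\equiv\{0\}$ and

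$$H(x)(s)=(1-xs^{-1/2})^+,\qquad x\in D=[0,\infty).$$

The map $H$ is continuous and $C$-convex, and $\lambda H(x)\ge\lambda H(0)-2x$. Hence the left side of (1) is nonempty for $\bar x=0$ and $\varepsilon=0$. On the right side only $\eta=0$ can contribute. But $T\in\partial^s_0H(0)$ would imply $T(1)(s)\le-s^{-1/2}$ almost everywhere, which is impossible in $L^2$.

Both this example and the necessity proof use a boundary point of $D$. We do not claim that (I) is necessary if (1) is required only at interior points of $D$.

## 5 Optimality Condition

Let $Z$ be a Hausdorff locally convex space, and let $K\subset Z$ be a convex cone with nonempty interior. Let $F:X\to2^Y$ and $H:D\to Y$ be $C$-convex, and let $G:X\to2^Z$ be $K$-convex. We study the problem

$$\text{(P)}\qquad C\text{-}\min\ F(x)+H(x)\qquad\text{s.t. }x\in Q=\{x\in D:G(x)\cap(-K)\ne\emptyset\}.$$

**Definition 5.1** A pair $(\bar x,\bar y)$ with $\bar x\in Q$ and $\bar y\in F(\bar x)$ is an *$\varepsilon$-strictly efficient solution* of (P) if

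$$\bar y+H(\bar x)\in\varepsilon\text{-}F\min\big((F+H)(Q),B\big).$$

**Definition 5.2** Condition (CQ) holds if there is $x_0\in\operatorname{dom}F\cap\operatorname{int}D$ such that $H$ is continuous at $x_0$ and $G(x_0)\cap(-\operatorname{int}K)\ne\emptyset$.

**Theorem 5.1** Let $C$ be closed, and assume (I) of Theorem 4.2 and (CQ). Let $\varepsilon\in C$, $\bar x\in Q$, $\bar y\in F(\bar x)$ and $\bar z\in G(\bar x)\cap(-K)$. Then $(\bar x,\bar y)$ is an $\varepsilon$-strictly efficient solution of (P) if and only if there are $\eta\in C$ and $\Lambda\in L(Z,Y)$ with $\Lambda(K)\subset C$ such that

$$0\in\partial^B_{(\varepsilon+\Lambda\bar z-\eta)-F}(F+\Lambda G)(\bar x,\bar y+\Lambda\bar z)+\partial^s_\eta H(\bar x). \tag{13}$$

If $\varepsilon=0$, then (13) forces $\eta=0$ and $\Lambda\bar z=0$.

**Proof** Write $d(x,y)=y+H(x)-\bar y-H(\bar x)+\varepsilon$.

Necessity. The set $(F+H)(Q)+C$ is convex. By Lemma 2.4, some $\lambda\in B^{st}$ satisfies $\lambda(d(x,y))\ge0$ for $x\in Q$ and $y\in F(x)$. Therefore the nonempty open convex set

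$$\big\{(\lambda(d(x,y))+r,\ z+k):x\in D,\ y\in F(x),\ z\in G(x),\ r>0,\ k\in\operatorname{int}K\big\}$$

does not contain $(0,0)$. Separation gives $(\alpha,z^*)\neq(0,0)$, with $\alpha\ge0$ and $z^*\in Z^*$ nonnegative on $K$, such that

$$\alpha\lambda(d(x,y))+z^*(z)\ge0,\qquad x\in D,\ y\in F(x),\ z\in G(x).$$

Condition (CQ) excludes $\alpha=0$. Choose $e\in B_\lambda$ and put $\Lambda z=\alpha^{-1}z^*(z)e$. Then $\Lambda(K)\subset C$ and

$$\lambda\big(d(x,y)+\Lambda z\big)\ge0,\qquad x\in D,\ y\in F(x),\ z\in G(x). \tag{14}$$

The map $F+\Lambda G$ is $C$-convex, and its domain contains $x_0$. By (11), inequality (14) gives

$$0\in\partial^B_{(\varepsilon+\Lambda\bar z)-F}(F+\Lambda G+H)\big(\bar x,\bar y+\Lambda\bar z+H(\bar x)\big).$$

Theorem 4.2 now yields (13).

Sufficiency. By Theorem 4.2 and (11), relation (13) implies (14) for some $\lambda\in B^{st}$. For $x\in Q$, choose $z\in G(x)\cap(-K)$. Then $\lambda(\Lambda z)\le0$, so $\lambda(d(x,y))\ge0$ for all $y\in F(x)$. Lemma 2.4 shows that $(\bar x,\bar y)$ is $\varepsilon$-strictly efficient.

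Finally, let $\varepsilon=0$. The first subdifferential in (13) is nonempty. Evaluating (11) at its base point gives $\lambda(\Lambda\bar z-\eta)\ge0$ for some $\lambda\in B^{st}$. Since $-\Lambda\bar z$ and $\eta$ belong to $C$, both vanish. □
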